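# A short proof of second-order sufficient conditions in the sparse optimal control of a tumor growth model with logarithmic potential

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sprekels and Tröltzsch established second-order sufficient conditions for a sparse control problem governed by a viscous Cahn–Hilliard tumor growth model with logarithmic potential. The controls obey box constraints, and the cost contains a positive Tikhonov term and an $L^1$ term. Their theorem states that a stationary control is a local minimizer with quadratic growth in $L^2$ if the second derivative of the smooth part of the cost is positive in all nonzero critical directions. We give a short proof of this theorem. Starting from the known well-posedness of the state and adjoint systems and the known uniform bounds and separation property of the states, we use one linear estimate to expand the smooth part of the cost with a remainder that is cubic in the $L^2$ norm. One passage to the limit then gives the result. No bilinearized system, no continuity of derivatives with respect to the control, and no convergence of adjoint states is needed.

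**Key words:** Optimal control, tumor growth models, logarithmic potentials, second-order sufficient optimality conditions, sparsity

**MSC2020 Subject Classification:** 35K57, 37N25, 49J52, 49K20.

## 1 Introduction

Let $\Omega\subset\mathbb R^3$ be a bounded domain with smooth boundary $\Gamma$ and outward normal derivative $\partial_{\mathbf n}$, and let $\alpha,\beta,\chi,T>0$. We write $Q_t:=\Omega\times(0,t)$, $Q:=Q_T$ and $\Sigma:=\Gamma\times(0,T)$. This note is concerned with the following problem.

**(CP)** Minimize $J:=J_1+\kappa g$, where

$$
\begin{aligned}
J_1((\mu,\varphi,\sigma),\mathbf u)&:=\frac{b_1}2\iint_Q|\varphi-\widehat\varphi_Q|^2+\frac{b_2}2\int_\Omega|\varphi(T)-\widehat\varphi_\Omega|^2+\frac{b_3}2\iint_Q|\mathbf u|^2,\\
g(\mathbf u)&:=\iint_Q(|u_1|+|u_2|),
\end{aligned}\tag{1.1}
$$

over all $\mathbf u=(u_1,u_2)$ in a box $\mathcal U_{\rm ad}\subset\mathcal U:=L^\infty(Q)^2$, subject to

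$$
\alpha\partial_t\mu+\partial_t\varphi-\Delta\mu=P(\varphi)(\sigma+\chi(1-\varphi)-\mu)-\mathbb h(x,t)u_1\quad\text{in }Q,\tag{1.2}
$$

$$
\beta\partial_t\varphi-\Delta\varphi+F'(\varphi)=\mu+\chi\sigma\quad\text{in }Q,\tag{1.3}
$$

$$
\partial_t\sigma-\Delta\sigma+\chi\Delta\varphi=-P(\varphi)(\sigma+\chi(1-\varphi)-\mu)+u_2\quad\text{in }Q,\tag{1.4}
$$

$$
\partial_{\mathbf n}\mu=\partial_{\mathbf n}\varphi=\partial_{\mathbf n}\sigma=0\ \text{ on }\Sigma,\qquad(\mu,\varphi,\sigma)(0)=(\mu_0,\varphi_0,\sigma_0)\ \text{ in }\Omega.\tag{1.5}
$$

The system is a relaxed variant of the model in [11]. Its unknowns are the chemical potential $\mu$, the tumor fraction $\varphi$ and the nutrient concentration $\sigma$. The function $P$ describes proliferation, and the controls represent a drug and a nutrient supply. The typical potential is

$$F(s)=(1+s)\ln(1+s)+(1-s)\ln(1-s)+k(1-s^2),\qquad |s|<1,$$

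whose derivative blows up at $\pm1$.

Colli, Signori and Sprekels [8] proved well-posedness of the state system and carried out a second-order analysis for $\kappa=0$. The term $g$ makes optimal controls sparse [15]. Second-order conditions for costs of this kind were developed by Casas, Herzog and Wachsmuth [4] and by Casas, Ryll and Tröltzsch [5]; see also [6]. Sprekels and Tröltzsch [14, Thm. 3.6] obtained them for **(CP)**. The same scheme of proof is used for related problems in [9, 10].

The argument in [14] evaluates derivatives of the cost at intermediate controls, so it must track how these derivatives vary. It solves a bilinearized system and proves Lipschitz estimates for the first two derivatives of the control-to-state operator [14, Lemmas 2.6 and 2.8]. It then shows convergence of the adjoint states and of both derivatives of the cost along sequences of controls [14, Sect. 4]. A contradiction argument in three steps concludes the proof.

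Our aim is to prove the same theorem, under the hypotheses **(A1)**–**(A6)** and **(C1)**–**(C3)** below, without any of these auxiliary results. We test the difference of two states with the one adjoint state belonging to the reference control $\mathbf u^*$. For the reduced functional $\widehat J_1$ and all admissible $\mathbf u^*+\mathbf v$, this gives

$$
\widehat J_1(\mathbf u^*+\mathbf v)=\widehat J_1(\mathbf u^*)+\widehat J_1'(\mathbf u^*)[\mathbf v]+\tfrac12\widehat J_1''(\mathbf u^*)[\mathbf v,\mathbf v]+O\big(\|\mathbf v\|_{L^2(Q)^2}^3\big).
$$

The remainder is controlled by the $L^2$ norm alone, because the principal part of (1.2)–(1.4) is a triangular system of heat equations whose solutions with $L^2$ sources lie in $L^6(Q)$. The theorem then follows from a single inequality. We take from [8] the well-posedness results on which [14] also rests, and we use no result of [14].

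The underlying ideas have precedents. Expanding the Lagrangian with a fixed multiplier is classical, and the closest instance known to us is the exact expansion for a semilinear heat equation of Aronna, Bonnans and Kröner [1, Prop. 3.5]. Vexler [16] works with the second variation of the Lagrangian for elliptic problems that need not have a control-to-state map. That an expansion at the reference point is enough is known from the abstract theory in [7] and [17, Sect. 4]. Our last step is a condensed form of the compactness argument in [4, 5], which goes back to the theory of Legendre forms [3, Sect. 3.3]. What we add is the direct derivation of the above expansion for **(CP)** and the resulting short proof.

Section 2 contains the assumptions and the estimates for the states. In Section 3 we expand the cost and prove the theorem. Two elementary facts are verified in the Appendix.

We put $H:=L^2(\Omega)$, $V:=H^1(\Omega)$, $W_0:=\{v\in H^2(\Omega):\partial_{\mathbf n}v=0\text{ on }\Gamma\}$, and

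$$
\begin{gathered}
Z:=H^1(0,T;H)\cap C^0([0,T];V)\cap L^2(0,T;W_0),\\
\mathcal Z_0:=\{z\in Z^3:z(0)=0\},\qquad X:=C^0([0,T];L^4(\Omega))^3 .
\end{gathered}
$$

The embedding $\mathcal Z_0\subset L^6(Q)^3$ is continuous, and $\mathcal Z_0\subset X$ is compact [13, Sect. 8, Cor. 4]. For scalar and vector functions alike, $\|\cdot\|_p$ is the norm of $L^p(Q)$ and $(\cdot,\cdot)$ is the inner product of $L^2(Q)$. The pairing of $V^*$ with $V$ is $\langle\cdot,\cdot\rangle$. Constants $C$ may depend on the data, on the radius $R$ in **(A6)** and on $\mathbf u^*$, but never on the control that is compared with $\mathbf u^*$.

## 2 General setting and estimates for the control-to-state operator

Our assumptions are those of [14].

- **(A1)** $\alpha,\beta,\chi>0$.
- **(A2)** $F=F_1+F_2$. The part $F_1:\mathbb R\to[0,+\infty]$ is convex and lower semicontinuous, vanishes at $0$, and is of class $C^5$ on $(-1,1)$, with $F_1'(s)\to-\infty$ as $s\searrow-1$ and $F_1'(s)\to+\infty$ as $s\nearrow1$. The part $F_2$ lies in $C^5(\mathbb R)$, and $F_2'$ is Lipschitz continuous.
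- **(A3)** $0\le P\in C^3(\mathbb R)\cap W^{3,\infty}(\mathbb R)$ and $0\le\mathbb h\in L^\infty(Q)$.
- **(A4)** $\mu_0,\sigma_0\in V\cap L^\infty(\Omega)$, $\varphi_0\in W_0$, and $\max_{\overline\Omega}|\varphi_0|<1$.
- **(A5)** $\mathcal U_{\rm ad}=\{\mathbf u\in\mathcal U:\underline u_i\le u_i\le\overline u_i\text{ a.e. in }Q,\ i=1,2\}$, with constants $\underline u_i<\overline u_i$.
- **(A6)** $R>0$ is so large that $\mathcal U_{\rm ad}\subset\mathcal U_R:=\{\mathbf u\in\mathcal U:\|\mathbf u\|_{\mathcal U}<R\}$.

**Theorem 2.1** ([8, Thm. 2.3]). *Assume* **(A1)**–**(A6)**. *For each $\mathbf u\in\mathcal U_R$, the system* (1.2)–(1.5) *has a unique strong solution $\mathcal S(\mathbf u)=(\mu,\varphi,\sigma)\in Z^3$. There are $M>0$ and $\delta\in(0,1)$, independent of $\mathbf u\in\mathcal U_R$, such that*

$$
\mathcal S(\mathbf u)\in D:=[-M,M]\times[-1+\delta,1-\delta]\times[-M,M]\quad\text{a.e. in }Q.\tag{2.1}
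$$

In [8] the coefficient of $u_1$ is a function of $\varphi$. To obtain our setting, take that function equal to $1$ and use $(\mathbb hu_1,u_2)$ as the control, with a larger $R$. The same convention applies to the other references to [8].

For $y=(\mu,\varphi,\sigma)$ we define

$$
\begin{aligned}
Ly&:=\big(\alpha\partial_t\mu+\partial_t\varphi-\Delta\mu,\ \ \beta\partial_t\varphi-\Delta\varphi,\ \ \partial_t\sigma-\Delta\sigma+\chi\Delta\varphi\big),\\
f(y)&:=\big(P(\varphi)m(y),\ \ \mu+\chi\sigma-F'(\varphi),\ \ -P(\varphi)m(y)\big),\qquad m(y):=\sigma+\chi(1-\varphi)-\mu,\\
B\mathbf u&:=(-\mathbb hu_1,\ 0,\ u_2).
\end{aligned}
$$

Then (1.2)–(1.4) reads

$$Ly=f(y)+B\mathbf u.\tag{2.2}$$

The set $D$ is compact and convex, and $f$ is of class $C^3$ in a neighborhood of it. By (2.1), the derivatives $f',f'',f'''$ are therefore uniformly bounded on all segments joining two states. The singularity of $F$ plays no further role.

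The following lemma is the only parabolic estimate that we need.

**Lemma 2.2.** *Let $A\in L^\infty(Q)^{3\times3}$ with $\|A\|_\infty\le\gamma$. For every $G\in L^2(Q)^3$ there is exactly one $z\in\mathcal Z_0$ with $Lz=Az+G$. It satisfies*

$$\|z\|_{\mathcal Z_0}\le C_\gamma\|G\|_2,\tag{2.3}$$

*where $C_\gamma$ depends on $A$ only through $\gamma$.*

*Proof.* For $c>0$, the heat operator $c\,\partial_t-\Delta$ is an isomorphism from $\{\zeta\in Z:\zeta(0)=0\}$ onto $L^2(Q)$, and the solution up to time $t$ depends only on the source in $Q_t$ (see, e.g., [12, Chap. 4]). To solve $Lz=G$, we find $z_2$ from the second equation. Then $z_1$ and $z_3$ solve heat equations with the $L^2$ sources $G_1-\partial_tz_2$ and $G_3-\chi\Delta z_2$. Hence $L:\mathcal Z_0\to L^2(Q)^3$ is an isomorphism with the same causality property.

Let $Lz=Az+G$. Replacing the source by zero after time $t$ does not change $z(t)$, so

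$$\int_\Omega|z(t)|^2\le C\iint_{Q_t}|Az+G|^2\le C_\gamma\iint_{Q_t}|z|^2+C\|G\|_2^2 .$$

Gronwall's lemma gives $\|z\|_2\le C_\gamma\|G\|_2$, and therefore $\|z\|_{\mathcal Z_0}\le C\|Az+G\|_2\le C_\gamma\|G\|_2$. This proves (2.3) and uniqueness. Since $z\mapsto Az$ is compact from $\mathcal Z_0$ into $L^2(Q)^3$, existence follows from the Fredholm alternative. $\square$

From now on we fix $\mathbf u^*\in\mathcal U_{\rm ad}$ and put $y^*=(\mu^*,\varphi^*,\sigma^*):=\mathcal S(\mathbf u^*)$. For $\mathbf v\in L^2(Q)^2$, let $z^{\mathbf v}\in\mathcal Z_0$ solve the linearized system

$$Lz^{\mathbf v}=f'(y^*)z^{\mathbf v}+B\mathbf v.\tag{2.4}$$

By Lemma 2.2, the map $\mathbf v\mapsto z^{\mathbf v}$ is linear and bounded from $L^2(Q)^2$ into $\mathcal Z_0$.

**Lemma 2.3.** *Let $\mathbf u\in\mathcal U_R$, $\mathbf v:=\mathbf u-\mathbf u^*$ and $w:=\mathcal S(\mathbf u)-y^*$. Then*

$$\|w\|_{\mathcal Z_0}\le C\|\mathbf v\|_2,\qquad\|w-z^{\mathbf v}\|_{\mathcal Z_0}\le C\|\mathbf v\|_2^2.\tag{2.5}$$

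*Proof.* By (2.2), $w\in\mathcal Z_0$ satisfies $Lw=Aw+B\mathbf v$ with $A:=\int_0^1f'(y^*+sw)\,ds$. This matrix is bounded independently of $\mathbf u$, so (2.3) gives the first estimate. We can also write

$$Lw=f'(y^*)w+B\mathbf v+\rho,\qquad\rho:=f(y^*+w)-f(y^*)-f'(y^*)w,\tag{2.6}$$

where $|\rho|\le C|w|^2$. Subtracting (2.4) and applying (2.3), we obtain

$$\|w-z^{\mathbf v}\|_{\mathcal Z_0}\le C\|\rho\|_2\le C\|w\|_4^2\le C\|\mathbf v\|_2^2.\qquad\square$$

## 3 The optimal control problem

For the cost we assume the following.

- **(C1)** $b_1,b_2\ge0$ and $b_3,\kappa>0$.
- **(C2)** $\widehat\varphi_Q\in L^2(Q)$ and $\widehat\varphi_\Omega\in V$.
- **(C3)** $g:L^2(Q)^2\to[0,\infty)$ is convex and continuous.

The functional $g$ in (1.1) satisfies **(C3)**, and any other such $g$ is allowed below. The reduced functionals are $\widehat J_1(\mathbf u):=J_1(\mathcal S(\mathbf u),\mathbf u)$ and $\widehat J:=\widehat J_1+\kappa g$.

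With $m^*:=m(y^*)$, the adjoint system at $\mathbf u^*$ is

$$
-\partial_t(p+\beta q)-\Delta(q-\chi r)+F''(\varphi^*)q-\big(P'(\varphi^*)m^*-\chi P(\varphi^*)\big)(p-r)=b_1(\varphi^*-\widehat\varphi_Q),\tag{3.1}
$$

$$
-\alpha\partial_tp-\Delta p-q+P(\varphi^*)(p-r)=0,\tag{3.2}
$$

$$
-\partial_tr-\Delta r-\chi q-P(\varphi^*)(p-r)=0,\tag{3.3}
$$

$$
(p+\beta q)(T)=b_2(\varphi^*(T)-\widehat\varphi_\Omega),\qquad p(T)=r(T)=0,\tag{3.4}
$$

with homogeneous Neumann conditions. Equation (3.1) is understood weakly, with test functions in $V$. By [8, Thm. 5.2], there is a unique solution $\pi=(p,q,r)$ with

$$
p,r\in Z\cap L^\infty(Q),\qquad q\in L^\infty(0,T;H)\cap L^2(0,T;V),\qquad p+\beta q\in H^1(0,T;V^*).\tag{3.5}
$$

No other adjoint state will occur.

### 3.1 First-order conditions and the critical cone

We set

$$\mathbf d:=(-\mathbb hp+b_3u_1^*,\ r+b_3u_2^*),\qquad\text{so that}\quad(\mathbf d,\mathbf v)=(\pi,B\mathbf v)+b_3(\mathbf u^*,\mathbf v).\tag{3.6}$$

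The control $\mathbf u^*$ satisfies the *first-order conditions* if there is some $\boldsymbol\lambda^*\in\partial g(\mathbf u^*)\subset L^2(Q)^2$ such that

$$(\mathbf d+\kappa\boldsymbol\lambda^*,\mathbf u-\mathbf u^*)\ge0\qquad\text{for all }\mathbf u\in\mathcal U_{\rm ad}.\tag{3.7}$$

This is the condition of [14, Thm. 3.2]. Here it serves as a hypothesis.

By **(C3)**, the directional derivative $g'(\mathbf u^*,\cdot)$ is positively homogeneous, convex and continuous on $L^2(Q)^2$. For every $\boldsymbol\lambda^*\in\partial g(\mathbf u^*)$ it satisfies (see [2, Chap. 17])

$$(\boldsymbol\lambda^*,\mathbf v)\le g'(\mathbf u^*,\mathbf v)\le g(\mathbf u^*+\mathbf v)-g(\mathbf u^*).\tag{3.8}$$

Let $\mathcal C(\mathbf u^*)$ be the closed convex cone of all $\mathbf v\in L^2(Q)^2$ such that $v_i\ge0$ a.e. on $\{u_i^*=\underline u_i\}$ and $v_i\le0$ a.e. on $\{u_i^*=\overline u_i\}$, for $i=1,2$. The *critical cone* is

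$$\mathcal C_{\mathbf u^*}:=\{\mathbf v\in\mathcal C(\mathbf u^*):\ell(\mathbf v)=0\},\qquad\text{where}\quad\ell(\mathbf v):=(\mathbf d,\mathbf v)+\kappa g'(\mathbf u^*,\mathbf v).\tag{3.9}$$

### 3.2 Expansion of the reduced cost

For $z,\tilde z\in X$ we introduce the linear form

$$\Lambda(z):=b_1\iint_Q(\varphi^*-\widehat\varphi_Q)z_2+b_2\int_\Omega(\varphi^*(T)-\widehat\varphi_\Omega)z_2(T)$$

and the symmetric bilinear form

$$a(z,\tilde z):=b_1\iint_Qz_2\tilde z_2+b_2\int_\Omega z_2(T)\tilde z_2(T)+\iint_Q\pi\cdot f''(y^*)[z,\tilde z].\tag{3.10}$$

We also put $\mathcal K(\mathbf v):=a(z^{\mathbf v},z^{\mathbf v})$. The Appendix shows that $\Lambda(z)=(\pi,Lz-f'(y^*)z)$ on $\mathcal Z_0$, that $a$ is bounded on $X\times X$, and that $\mathcal K$ is weakly sequentially continuous.

**Lemma 3.1.** *For every $\mathbf u\in\mathcal U_R$, with $\mathbf v:=\mathbf u-\mathbf u^*$,*

$$
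\Big|\widehat J_1(\mathbf u)-\widehat J_1(\mathbf u^*)-(\mathbf d,\mathbf v)-\tfrac12\big(b_3\|\mathbf v\|_2^2+\mathcal K(\mathbf v)\big)\Big|\le C\|\mathbf v\|_2^3.\tag{3.11}
$$

*Proof.* Let $w$ and $\rho$ be as in Lemma 2.3 and (2.6). Expanding the squares in $J_1$, we find

$$
\widehat J_1(\mathbf u)-\widehat J_1(\mathbf u^*)=\Lambda(w)+b_3(\mathbf u^*,\mathbf v)+\frac{b_3}2\|\mathbf v\|_2^2+\frac{b_1}2\iint_Qw_2^2+\frac{b_2}2\int_\Omega w_2(T)^2 .
$$

Lemma 4.1 and (2.6) give $\Lambda(w)=(\pi,B\mathbf v)+(\pi,\rho)$. With (3.6) and (3.10), we arrive at the identity

$$
\widehat J_1(\mathbf u)-\widehat J_1(\mathbf u^*)=(\mathbf d,\mathbf v)+\frac{b_3}2\|\mathbf v\|_2^2+\frac12a(w,w)+\big(\pi,\ \rho-\tfrac12f''(y^*)[w,w]\big).\tag{3.12}
$$

By Taylor's formula on $D$, we have $|\rho-\frac12f''(y^*)[w,w]|\le C|w|^3$ a.e. in $Q$. In view of (2.5), the last term in (3.12) is thus bounded in modulus by

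$$C\|\pi\|_2\|w\|_6^3\le C\|\mathbf v\|_2^3 .$$

Finally, Lemma 4.2 and (2.5) yield

$$|a(w,w)-\mathcal K(\mathbf v)|=|a(w-z^{\mathbf v},w+z^{\mathbf v})|\le C\|\mathbf v\|_2^3.\qquad\square$$

**Remark 3.2.** In [14], the hypotheses are phrased in terms of the Fréchet derivatives of $\widehat J_1$ in $\mathcal U$, which exist by [8, Thm. 4.4], extended by continuity to $L^2(Q)^2$. Insert $\mathbf u=\mathbf u^*+s\mathbf v$ in (3.11), with $\mathbf v\in\mathcal U$, and compare the coefficients of $s$ and $s^2$ as $s\to0$. This gives

$$\widehat J_1'(\mathbf u^*)[\mathbf v]=(\mathbf d,\mathbf v),\qquad\widehat J_1''(\mathbf u^*)[\mathbf v,\mathbf v]=b_3\|\mathbf v\|_2^2+\mathcal K(\mathbf v).\tag{3.13}$$

Both right-hand sides are continuous on $L^2(Q)^2$, so they are the extensions in question. In particular, (3.9) is the critical cone of [14]. For $z=(\eta,\xi,\theta)$, the last integrand in (3.10) is

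$$\pi\cdot f''(y^*)[z,z]=(p-r)\big(2P'(\varphi^*)\,\xi(\theta-\chi\xi-\eta)+P''(\varphi^*)m^*\xi^2\big)-qF'''(\varphi^*)\xi^2,$$

in agreement with the explicit formula in [14]. Fréchet differentiability serves only to match the notation: the proof below uses just the right-hand sides of (3.13).

### 3.3 Second-order sufficient optimality conditions

The following is [14, Thm. 3.6]. The additional assumption $\underline u_i<0<\overline u_i$ made there is not needed.

**Theorem 3.3** (Second-order sufficient condition). *Assume* **(A1)**–**(A6)** *and* **(C1)**–**(C3)**. *Let $\mathbf u^*\in\mathcal U_{\rm ad}$ satisfy the first-order conditions* (3.7) *and*

$$\widehat J_1''(\mathbf u^*)[\mathbf v,\mathbf v]>0\qquad\text{for all }\mathbf v\in\mathcal C_{\mathbf u^*}\setminus\{\mathbf 0\}.\tag{3.14}$$

*Then there are $\varepsilon,\tau>0$ such that*

$$\widehat J(\mathbf u)\ge\widehat J(\mathbf u^*)+\tau\|\mathbf u-\mathbf u^*\|_2^2\qquad\text{for all }\mathbf u\in\mathcal U_{\rm ad}\text{ with }\|\mathbf u-\mathbf u^*\|_2<\varepsilon.$$

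*In particular, $\mathbf u^*$ is locally optimal in the sense of $L^2(Q)^2$.*

*Proof.* The set $\mathcal T:=\{\mathbf v\in\mathcal C(\mathbf u^*):(\mathbf d+\kappa\boldsymbol\lambda^*,\mathbf v)\ge0\}$ is a closed convex cone, and hence weakly closed. It contains $\mathcal U_{\rm ad}-\mathbf u^*$ by (3.7), and $\ell\ge0$ on $\mathcal T$ by (3.8).

If the assertion fails, there are $\mathbf u_k\in\mathcal U_{\rm ad}$ with

$$0<t_k:=\|\mathbf u_k-\mathbf u^*\|_2<\frac1k,\qquad\widehat J(\mathbf u_k)-\widehat J(\mathbf u^*)<\frac{t_k^2}k .$$

The unit vectors $\mathbf v_k:=(\mathbf u_k-\mathbf u^*)/t_k$ lie in $\mathcal T$. Along a subsequence, they converge weakly to some $\mathbf v\in\mathcal T$ with $\|\mathbf v\|_2\le1$, and $\mathcal K(\mathbf v_k)\to\mathcal K(\mathbf v)$ by Lemma 4.2. We apply (3.11) to $\widehat J_1$ and the second inequality in (3.8) to $g$. After division by $t_k^2$, we obtain

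$$\frac{\ell(\mathbf v_k)}{t_k}+\frac12\big(b_3+\mathcal K(\mathbf v_k)\big)\le\frac1k+Ct_k.\tag{3.15}$$

Since $\mathcal K(\mathbf v_k)$ is bounded, (3.15) implies $\ell(\mathbf v_k)\le Ct_k$. The convex continuous function $\ell$ is weakly lower semicontinuous, so $0\le\ell(\mathbf v)\le\liminf\ell(\mathbf v_k)\le0$. Thus $\mathbf v\in\mathcal C_{\mathbf u^*}$.

Since $\ell(\mathbf v_k)\ge0$, (3.15) also implies $b_3+\mathcal K(\mathbf v)\le0$. Because $b_3>0$ and $\mathcal K(\mathbf 0)=0$, this forces $\mathbf v\ne\mathbf 0$. Moreover,

$$\widehat J_1''(\mathbf u^*)[\mathbf v,\mathbf v]=b_3\|\mathbf v\|_2^2+\mathcal K(\mathbf v)\le b_3+\mathcal K(\mathbf v)\le0,$$

which contradicts (3.14). $\square$

**Remark 3.4.** The argument also covers the drug term $\mathbb h(\varphi)u_1$ of [8], which was excluded in [14] for technical reasons. Let $0\le\mathbb h\in C^3(\mathbb R)\cap W^{3,\infty}(\mathbb R)$ be positive on $(-1,1)$, so that Theorem 2.1 holds by [8]. The left-hand side of (3.1) then gains the term $\mathbb h'(\varphi^*)u_1^*p$, and $\mathbb h$ in (3.6) becomes $\mathbb h(\varphi^*)$. Given an adjoint state with the regularity (3.5), Theorem 3.3 remains true.

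To see this, replace $f(y)$ by $f(y)-(\mathbb h(\varphi)u_1^*,0,0)$ and $B\mathbf v$ by $(-\mathbb h(\varphi^*)v_1,0,v_2)$. The first three $y$-derivatives of the new $f$ are bounded on $Q\times D$, and Lemmas 4.1 and 4.2 hold with the same proofs. Both equations for $w$ in the proof of Lemma 2.3 acquire the source

$$E:=\big(-(\mathbb h(\varphi)-\mathbb h(\varphi^*))v_1,\ 0,\ 0\big).$$

As $|E|\le C|\mathbf v|$, we still have $\|w\|_{\mathcal Z_0}\le C\|\mathbf v\|_2$. As $\|\mathbf v\|_\infty\le C$, we have $\|E\|_2\le C\|w\|_6\|\mathbf v\|_3\le C\|\mathbf v\|_2^{5/3}$, and hence $\|w-z^{\mathbf v}\|_{\mathcal Z_0}\le C\|\mathbf v\|_2^{5/3}$. The right-hand side of (3.12) gains the term

$$(\pi,E)=-\iint_Qp\,\mathbb h'(\varphi^*)z_2^{\mathbf v}v_1+O\big((\|w\|_4^2+\|w-z^{\mathbf v}\|_2)\|\mathbf v\|_2\big).$$

Therefore (3.11) holds with the exponent $8/3$ in place of $3$ and with

$$\mathcal K(\mathbf v):=a(z^{\mathbf v},z^{\mathbf v})-2\iint_Qp\,\mathbb h'(\varphi^*)z_2^{\mathbf v}v_1 .$$

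Since $8/3>2$, the identities (3.13) follow as before. The new $\mathcal K$ is weakly sequentially continuous, because $p$ is bounded and $\mathbf v\mapsto z^{\mathbf v}$ is compact into $L^2(Q)^3$. The proof of Theorem 3.3 now applies, with $Ct_k^{2/3}$ in place of $Ct_k$ in (3.15).

## 4 Appendix

We keep the assumptions and the notation of Section 3.

**Lemma 4.1.** *Every $z\in\mathcal Z_0$ satisfies $(\pi,Lz-f'(y^*)z)=\Lambda(z)$.*

*Proof.* Write $z=(\eta,\xi,\theta)$. Both $\xi$ and $p+\beta q$ lie in $H^1(0,T;V^*)\cap L^2(0,T;V)$, and $\eta,\theta,p,r\in Z$, so we may integrate by parts in time and space. Using $z(0)=0$ and (3.4), we find

$$
\begin{aligned}
(\pi,Lz)={}&\iint_Q\eta\,(-\alpha\partial_tp-\Delta p)+\iint_Q\theta\,(-\partial_tr-\Delta r)-\int_0^T\langle\partial_t(p+\beta q),\xi\rangle\,dt\\
&+\iint_Q\nabla(q-\chi r)\cdot\nabla\xi+b_2\int_\Omega(\varphi^*(T)-\widehat\varphi_\Omega)\xi(T).
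\end{aligned}
$$

By the definition of $f$,

$$
\begin{aligned}
\pi\cdot f'(y^*)z={}&\eta\big[q-P(\varphi^*)(p-r)\big]+\theta\big[\chi q+P(\varphi^*)(p-r)\big]\\
&+\xi\big[\big(P'(\varphi^*)m^*-\chi P(\varphi^*)\big)(p-r)-F''(\varphi^*)q\big].
\end{aligned}
$$

Integrate the second identity over $Q$ and subtract it from the first. The terms with $\eta$ and $\theta$ cancel by (3.2) and (3.3). By (3.1), the terms with $\xi$ add up to $\Lambda(z)$. $\square$

**Lemma 4.2.** *We have $|a(z,\tilde z)|\le C\|z\|_X\|\tilde z\|_X$ for all $z,\tilde z\in X$. If $\mathbf v_k\to\mathbf v$ weakly in $L^2(Q)^2$, then $\mathcal K(\mathbf v_k)\to\mathcal K(\mathbf v)$.*

*Proof.* The first two terms of (3.10) are bounded on $X\times X$, since $X\subset C^0([0,T];H)^3$. The third is at most $C\|\pi\|_2\|z\|_4\|\tilde z\|_4$ in modulus, by Hölder's inequality. If $\mathbf v_k\to\mathbf v$ weakly, then $z^{\mathbf v_k}\to z^{\mathbf v}$ weakly in $\mathcal Z_0$, and hence strongly in $X$. The second claim thus follows from the first. $\square$
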